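# Adjusted Shuffling SARAH: A Short Convergence Proof via Backward Induction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the convergence theorems of Nguyen, Tran and Nguyen for Adjusted Shuffling SARAH. It rests on one deterministic inequality, proved by induction from the end of an epoch to its start. This inequality covers the Exact and Inexact Modes, for strongly convex and non-convex objectives, over the full original ranges of step sizes. The constants are unchanged in the Exact Mode and improved in the Inexact Mode. The proof also closes a gap: the earlier argument uses convexity of the component functions, which the theorems do not assume.

**Keywords:** Variance reduction · Shuffling · SARAH · Non-convex optimization

## 1 Introduction

We consider the finite-sum problem

$$\min_{w\in\mathbb R^d}\Big\{P(w):=\frac1n\sum_{i=1}^n f_i(w)\Big\},\tag{1}$$

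whose components $f_i$, $i\in[n]:=\{1,\dots,n\}$, have $L$-Lipschitz gradients and need not be convex.

**Variance Reduction with Shuffling.** SARAH [7] starts each epoch with a full gradient and then corrects it by differences of component gradients at consecutive iterates. Inexact SARAH [8] starts with a mini-batch gradient instead. Nguyen, Tran and Nguyen [6] introduced Adjusted Shuffling SARAH, which visits $m$ components without replacement and multiplies the $t$-th correction by $\frac{m+1}{m+1-t}$. Their main result, Theorems 3.4–3.7 of [6], gives the complexity of gradient descent when $m=n$, and a complexity independent of $n$ for a suitable $m<n$.

**The Monotonicity Bottleneck.** The proof in [6] first argues that the norms of the search directions $v_t$ do not increase within an epoch. It then expands the sum of the directions, bounds the distance from their average to the true gradient, and inserts that bound into a descent lemma. The first step uses the co-coercivity inequality

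$$\langle\nabla f_i(w)-\nabla f_i(w'),w-w'\rangle\ge \tfrac1L\|\nabla f_i(w)-\nabla f_i(w')\|^2,$$

which forces $f_i$ to be convex. Under the stated assumptions the norms can increase (see Section 4). This raises a question:

*Can the same guarantees be proved directly from smoothness, without bounding the individual directions?*

**Our Contributions.**

- **One inequality for both modes.** Lemma 2.1 shows that the displacement of an epoch is well aligned with its first step. The induction uses the triangle inequality, Cauchy–Schwarz, and a cancellation of two cross terms. Descent in either mode then follows in a few lines.
- **The theorems at full strength.** We obtain all four theorems of [6] and their corollaries under the stated assumptions. We use no lemma from earlier work on SARAH or shuffling.

**Table 1.** The two analyses. The last two rows refer to the per-epoch bound in the Inexact Mode.

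| | Proof in [6] | This paper |
|---|---|---|
| Lemmas needed for both modes | nine, two of them imported | three, all proved here |
| Convexity of each $f_i$ | used implicitly | not used |
| Largest step size, Exact / Inexact | $\frac1{2nL}$ / $\frac1{4mL}$ | the same |
| Factor in the descent term | $1-4\eta^2m^2L^2$ | $1-\eta^2m^2L^2$ |
| Additive error | $\frac{3\sigma^2}{Lm}$ | $2\eta\sigma^2\le\frac{\sigma^2}{2Lm}$ |

**Related Work.** The algorithm and the convergence statements are due to [6], and we know of no other proof of them. Treating an epoch as a single step is standard for shuffling methods [5]. Beznosikov and Takáč [1] used this view for shuffled SARAH with convex components, and [6] imports their descent lemma. Shuffled SVRG is analyzed in [3]. Medyakov et al. [4] handle non-convex components for a different SARAH recursion, whose corrections have weight $1/n$. The weights here grow to $m+1$.

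Three further ingredients below are known. Absorbing a gradient error into the quadratic term of the smoothness bound is familiar from inexact oracles [2]. The variance bound for sampling without replacement is classical (see [5, Lemma 1]). The passage from descent to a linear rate is Polyak's [9]. The new ingredient is Lemma 2.1.

## 2 Adjusted Shuffling SARAH

We first recall the method of [6].

> **Algorithm 1 (Adjusted Shuffling SARAH).**
> Input: $\tilde w_0\in\mathbb R^d$, step size $\eta>0$, inner loop size $m\in[n]$, number of epochs $S$.
>
> For $s=1,\dots,S$:
> 1. Choose distinct indices $\pi_s^1,\dots,\pi_s^m\in[n]$.
> 2. Put $w_0=\tilde w_{s-1}$, $\;v_0=\frac1m\sum_{i=1}^m\nabla f_{\pi_s^i}(w_0)$, and $w_1=w_0-\eta v_0$.
> 3. For $t=1,\dots,m$, put
> $$v_t=v_{t-1}+\frac{m+1}{m+1-t}\big(\nabla f_{\pi_s^t}(w_t)-\nabla f_{\pi_s^t}(w_{t-1})\big),\qquad w_{t+1}=w_t-\eta v_t.$$
> 4. Put $\tilde w_s=w_{m+1}$.

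The method has two modes.

- **Exact Mode ($m=n$).** Here $v_0=\nabla P(\tilde w_{s-1})$. The permutations may be arbitrary, which covers the Cyclic, Shuffle-Once and Random Reshuffling schemes.
- **Inexact Mode ($m<n$).** The indices are the first $m$ entries of a uniformly random permutation of $[n]$, independent of the past.

Throughout, we write

$$\Delta:=\sum_{t=0}^m v_t,\qquad c:=\eta^2m^2L^2,\qquad \gamma:=\frac{\eta(m+1)}2(1-c).$$

One epoch is thus the step $\tilde w_s=\tilde w_{s-1}-\eta\Delta$. The following lemma is all we need to know about the inner loop.

**Lemma 2.1.** *Let every $\nabla f_i$ be $L$-Lipschitz and let $\eta\le\frac1{2mL}$. For every epoch and every choice of indices,*

$$\eta\langle v_0,\Delta\rangle\ \ge\ \gamma\|v_0\|^2+\frac{\eta}{4m}\|\Delta\|^2.\tag{2}$$

The three lemmas of this paper are proved in the Appendix. In (2), the first term on the right will be the decrease of $P$, and the second will pay for curvature and sampling error.

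After completing the square, (2) says that $\Delta$ lies in a ball centered at $2mv_0$. At the largest step size, this center corresponds to the ordinary gradient step $-v_0/L$. We prove the same kind of statement for each tail sum $v_t+\dots+v_m$, adding one term at a time.

## 3 Theoretical Analysis for Adjusted Shuffling SARAH

The assumptions are those of [6].

**Assumption 3.1 ($L$-smoothness).** For some $L>0$, we have $\|\nabla f_i(w)-\nabla f_i(w')\|\le L\|w-w'\|$ for all $i$, $w$ and $w'$.

Then $\nabla P$ is $L$-Lipschitz too, which gives the usual bound

$$P(w')\le P(w)+\langle\nabla P(w),w'-w\rangle+\tfrac L2\|w'-w\|^2.\tag{3}$$

**Assumption 3.2 ($\mu$-strong convexity).** For some $\mu>0$, we have $P(w')\ge P(w)+\langle\nabla P(w),w'-w\rangle+\frac\mu2\|w'-w\|^2$ for all $w$ and $w'$.

Let $P_*:=\inf P$. Minimizing both sides over $w'$ gives

$$\|\nabla P(w)\|^2\ge2\mu\,(P(w)-P_*).\tag{4}$$

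**Assumption 3.3 (Bounded variance).** For some $\sigma>0$, we have $\frac1n\sum_{i=1}^n\|\nabla f_i(w)-\nabla P(w)\|^2\le\sigma^2$ for all $w$.

We set $\kappa:=L/\mu\ge1$ and $D:=P(\tilde w_0)-P_*$. Total complexity counts component gradients, of which an epoch uses at most $3m$. As in [6], the $\mathcal O$ notation treats $D$ as a positive constant and ignores rounding to integers. The target accuracy is $\varepsilon\in(0,1)$.

### 3.1 Convergence analysis under Exact Mode

**Lemma 3.1.** *Under Assumption 3.1, with $m=n$ and $\eta\le\frac1{2nL}$,*

$$P(\tilde w_s)\le P(\tilde w_{s-1})-\gamma\|\nabla P(\tilde w_{s-1})\|^2.$$

**Theorem 3.4 (Exact Mode – Strongly convex).** *Under Assumptions 3.1 and 3.2, with $m=n$ and $\eta\le\frac1{2nL}$,*

$$P(\tilde w_s)-P_*\le\Big(1-\frac{\eta(n+1)\mu}2\Big)^sD.$$

*Proof.* Since $c\le\frac14$, we have $\gamma\ge\eta(n+1)/4$. By Lemma 3.1 and (4), each epoch multiplies $P-P_*$ by at most $1-\eta(n+1)\mu/2$, which lies in $(0,1)$. ∎

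**Corollary 3.1.** *In Theorem 3.4, take $\eta=\frac1{2nL}$. Then $P(\tilde w_S)-P_*\le\varepsilon$ once $S\ge4\kappa\log(D/\varepsilon)$. The total complexity is $\mathcal O(n\kappa\log(1/\varepsilon))$.*

*Proof.* The contraction factor is at most $1-\frac1{4\kappa}\le e^{-1/(4\kappa)}$. ∎

**Theorem 3.5 (Exact Mode – Non-convex).** *Under Assumption 3.1, with $P_*>-\infty$, $m=n$ and $\eta\le\frac1{2nL}$,*

$$\frac1S\sum_{s=0}^{S-1}\|\nabla P(\tilde w_s)\|^2\le\frac{2D}{\eta(n+1)(1-\eta^2n^2L^2)S}.$$

*Proof.* Add the inequalities of Lemma 3.1 for $s=1,\dots,S$, use $P(\tilde w_S)\ge P_*$, and divide by $\gamma S$. ∎

**Corollary 3.2.** *In Theorem 3.5, take $\eta=\frac1{2nL}$. Then the left side is below $\varepsilon^2$ once $S\ge6LD/\varepsilon^2$. The total complexity is $\mathcal O(nL/\varepsilon^2)$.*

*Proof.* The right side is at most $\frac{16LD}{3S}$. ∎

### 3.2 Convergence analysis under Inexact Mode

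**Lemma 3.2.** *Under Assumptions 3.1 and 3.3, with $\eta\le\frac1{4mL}$,*

$$\mathbb E[P(\tilde w_s)]\le\mathbb E[P(\tilde w_{s-1})]-\gamma\,\mathbb E\|\nabla P(\tilde w_{s-1})\|^2+2\eta\sigma^2.$$

**Theorem 3.6 (Inexact Mode – Strongly convex).** *Under Assumptions 3.1–3.3, with $\eta\le\frac1{4mL}$,*

$$\mathbb E[P(\tilde w_s)-P_*]\le\Big(1-\frac{\eta(m+1)\mu}2\Big)\mathbb E[P(\tilde w_{s-1})-P_*]+2\eta\sigma^2.$$

*Proof.* Insert (4) and $\gamma\ge\eta(m+1)/4$ into Lemma 3.2. ∎

Theorem 3.6 of [6] is this bound with $\frac{3\sigma^2}{Lm}$ as the last term. It follows because $2\eta\sigma^2\le\frac{\sigma^2}{2Lm}$.

**Corollary 3.3.** *Under Assumptions 3.1–3.3, take $m=\min\{n,\lceil8\sigma^2/(\mu\varepsilon)\rceil\}$ and $\eta=\frac1{4mL}$. Then $\mathbb E[P(\tilde w_S)-P_*]\le\varepsilon$ once $S\ge8\kappa\log(2D/\varepsilon)$. The total complexity is*

$$\mathcal O\Big(\min\Big\{\frac{\sigma^2}{\mu\varepsilon},n\Big\}\,\kappa\log\frac1\varepsilon\Big).$$

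*Proof.* If $m<n$, iterating Theorem 3.6 and summing the geometric series gives

$$\mathbb E[P(\tilde w_S)-P_*]\le e^{-S/(8\kappa)}D+\frac{4\sigma^2}{(m+1)\mu}\le\frac\varepsilon2+\frac\varepsilon2.$$

If $m=n$, Theorem 3.4 gives the same bound without the second term. ∎

**Theorem 3.7 (Inexact Mode – Non-convex).** *Under Assumptions 3.1 and 3.3, with $P_*>-\infty$ and $\eta\le\frac1{4mL}$,*

$$\frac1S\sum_{s=0}^{S-1}\mathbb E\|\nabla P(\tilde w_s)\|^2\le\frac{2}{\eta(m+1)(1-\eta^2m^2L^2)}\Big(\frac DS+2\eta\sigma^2\Big).$$

*Proof.* Add the inequalities of Lemma 3.2 for $s=1,\dots,S$, use $P(\tilde w_S)\ge P_*$, and divide by $\gamma S$. ∎

Theorem 3.7 of [6] has $1-4\eta^2m^2L^2$ in place of $1-\eta^2m^2L^2$, and $\frac{3\sigma^2}{Lm}$ in place of $2\eta\sigma^2$. Both changes enlarge the right side, so that theorem follows as well.

**Corollary 3.4.** *Under Assumptions 3.1 and 3.3, with $P_*>-\infty$, take $m=\min\{n,\lceil11\sigma^2/\varepsilon^2\rceil\}$ and $\eta=\frac1{4mL}$. Then $\frac1S\sum_{s=0}^{S-1}\mathbb E\|\nabla P(\tilde w_s)\|^2<\varepsilon^2$ once $S\ge22LD/\varepsilon^2$. The total complexity is*

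$$\mathcal O\Big(\min\Big\{\frac{\sigma^2L}{\varepsilon^4},\frac{nL}{\varepsilon^2}\Big\}\Big).$$

*Proof.* If $m<n$, Theorem 3.7 bounds the average by $\frac{32LD}{3S}+\frac{16\sigma^2}{3m}$, and each term is below $\varepsilon^2/2$. If $m=n$, Theorem 3.5 gives the first term alone. ∎

## 4 Examples

The following examples play no part in the proofs. They show that two steps of the earlier argument fail without convex components. In both, $d=1$, $m=n=2$, $\pi_1=(1,2)$, $w_0=1$, and $\eta\in(0,\frac1{2nL}]$ is arbitrary.

**The directions can grow.** Let $f_1(w)=\frac12w^2+2\cos w$ and $f_2(w)=\frac12w^2-2\cos w$. Assumptions 3.1–3.3 hold with $L=3$, $\mu=1$ and $\sigma=2$. We have $v_0=1$ and $w_1=1-\eta$. Since $f_1''<0$ on $[0,1]$,

$$v_1=1+\tfrac32\big(f_1'(1-\eta)-f_1'(1)\big)>1.$$

This contradicts the bound $\|v_t\|\le\|v_{t-1}\|$ of [6, Lemma A.1].

**The bound on the averaged direction can fail.** Let $f_1(w)=f_2(w)=-\frac12w^2$, so that $L=1$. Then $v_1=(1+\frac32\eta)v_0$ and $v_2=(1+3\eta)v_1$, which gives

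$$\big|\tfrac13\Delta-v_0\big|=\big(2\eta+\tfrac32\eta^2\big)|v_0|.$$

Lemma A.2 of [6] assumes only smoothness and bounds this quantity by $2\eta|v_0|$.

## 5 Conclusion and Future Work

The guarantees stated in [6] hold with non-convex components, and they all follow from one inequality for the sum of the directions in an epoch. Lemma 2.1 uses only the sizes of the increments $v_t-v_{t-1}$, so it cannot distinguish a random order from an adversarial one. Whether a random order permits larger steps for this method, and hence a better complexity, is a question we leave open.

## Appendix

**Proof of Lemma 2.1.** Number the directions from the end of the epoch: put $u_j:=v_{m-j}$ and $T_j:=u_0+\dots+u_j$. Since $w_t-w_{t-1}=-\eta v_{t-1}$, smoothness of the components gives

$$\|u_j-u_{j+1}\|\le\frac{m+1}{j+1}\,\eta L\,\|u_{j+1}\|\qquad(0\le j<m).\tag{5}$$

Recall that $c=(\eta mL)^2\le\frac14$. We show by induction on $j=1,\dots,m$ that

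$$\|T_j-2ju_j\|^2\le2jK_j\|u_j\|^2,\qquad\text{where }K_j:=j-1+c(j+1).\tag{6}$$

For $j=1$ this reads $\|u_0-u_1\|^2\le4c\|u_1\|^2$, which follows from (5) and $m+1\le2m$.

Assume (6) for some $1\le j<m$, and write $u:=u_{j+1}$ and $\delta:=u_j-u$. By (5) and $\frac{m+1}{j+1}\le\frac mj$, we have $j^2\|\delta\|^2\le c\|u\|^2$. Apply the triangle inequality and (6) to

$$T_{j+1}-2(j+1)u=(T_j-2ju_j)+(2j\delta-u).$$

This gives

$$\begin{aligned}
\|T_{j+1}-2(j+1)u\|^2
&\le\Big(\sqrt{2jK_j}\,\|u+\delta\|+\|2j\delta-u\|\Big)^2\\
&\le(K_j+1)\big(2j\|u+\delta\|^2+\|2j\delta-u\|^2\big)&&\text{(Cauchy–Schwarz)}\\
&=(K_j+1)(2j+1)\big(\|u\|^2+2j\|\delta\|^2\big)&&\text{(cross terms cancel)}\\
&\le2(K_j+1)\Big(j+1+\frac cj\Big)\|u\|^2&&(j^2\|\delta\|^2\le c\|u\|^2,\ 4c\le1)\\
&\le2(j+1)(K_j+1+c)\|u\|^2.
\end{aligned}$$

The last line uses $K_j+1=j+c(j+1)\le j(j+1)$. Since $K_j+1+c=K_{j+1}$, the induction is complete.

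At $j=m$, inequality (6) is $\|\Delta-2mv_0\|^2\le2mK_m\|v_0\|^2$. Expanding the square and using $2m-K_m=(m+1)(1-c)$, we get

$$4m\langle v_0,\Delta\rangle\ge2m(m+1)(1-c)\|v_0\|^2+\|\Delta\|^2.$$

Multiplying by $\frac\eta{4m}$ gives (2). ∎

**Proof of Lemma 3.1.** Let $g:=\nabla P(\tilde w_{s-1})$. For any $m$ and any $\eta\le\frac1{2mL}$, inequalities (3) and (2) give

$$\begin{aligned}
P(\tilde w_s)-P(\tilde w_{s-1})&\le-\eta\langle g,\Delta\rangle+\frac{L\eta^2}2\|\Delta\|^2\\
&\le-\gamma\|v_0\|^2+\eta\langle v_0-g,\Delta\rangle-\frac\eta{4m}(1-2\eta mL)\|\Delta\|^2.
\end{aligned}\tag{7}$$

The last term is non-positive, and $v_0=g$ when $m=n$. ∎

**Proof of Lemma 3.2.** Now $1-2\eta mL\ge\frac12$. Inserting Young's inequality $\langle v_0-g,\Delta\rangle\le2m\|v_0-g\|^2+\frac1{8m}\|\Delta\|^2$ into (7) gives

$$P(\tilde w_s)-P(\tilde w_{s-1})\le-\gamma\|v_0\|^2+2m\eta\|v_0-g\|^2.\tag{8}$$

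Condition on $\tilde w_{s-1}$. Then $\mathbb E v_0=g$, so $\mathbb E\|v_0\|^2\ge\|g\|^2$. The vectors $\xi_i:=\nabla f_i(\tilde w_{s-1})-g$ sum to zero, so $\sum_{i\ne k}\langle\xi_i,\xi_k\rangle=-\sum_i\|\xi_i\|^2\le0$. Any two positions of the sample hold a uniformly random pair of distinct indices. The cross terms in the following square therefore have non-positive expectation, and Assumption 3.3 gives

$$\mathbb E\|v_0-g\|^2=\frac1{m^2}\,\mathbb E\Big\|\sum_{t=1}^m\xi_{\pi_s^t}\Big\|^2\le\frac{\sigma^2}m.$$

Taking expectations in (8) finishes the proof. ∎
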